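# CRITICAL AREA-INTERACTION POINT PROCESSES OF INFINITE RANGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the clustered area-interaction process in $\mathbb R^d$ whose energy density at a location is $\theta$ divided by the volume of the largest empty ball centred there, with a cutoff at small radii. In every dimension, a nonempty stationary process exists at all activities if and only if $\theta\le1$. For $\theta$ slightly above 1, the maximal intensity rises continuously from zero at a critical activity, as a power with exponent $1/(\theta-1)+O(1)$. For these $\theta$, the critical law in a large window with wired boundary, divided by the probability of the empty pattern, has a scaling limit which is carried by Cantor sets and is Möbius invariant. For large $\theta$ the intensity jumps.

*Key words and phrases:* Area-interaction process, conformal invariance, critical exponent, minimal spanning tree, phase transition, pinning model, renormalisation, vacancy.

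## 1. Introduction

The area-interaction process of Baddeley and van Lieshout (1995), in its clustered or Widom–Rowlinson form, is one of the few Gibbs point processes with a well understood phase transition (Ruelle (1971), Chayes *et al.* (1995), Dereudre and Houdebert (2021)). Transitions have also been established for interactions of Kac type (Lebowitz *et al.* (1999), He *et al.* (2025)) and for saturated interactions of finite range (Dereudre and Renaud-Chan (2026)). These results exhibit a jump in the intensity. They do not yield a critical exponent, or describe the patterns seen at a continuous transition.

Baddeley and van Lieshout closed by suggesting a more general density for a pattern $\mathbf x$ in a window $A$. With an activity $\beta$ inserted, it reads
$$p(\mathbf x)\propto\beta^{n(\mathbf x)}\exp\Big(-\int_A f(\operatorname{dist}(u,\mathbf x))\,du\Big).\tag{1.1}$$
They constructed a stationary version in the standard case, where $f$ is a multiple of $1_{[0,r]}$. If instead $f$ is decreasing and not integrable over $\mathbb R^d$, a point in otherwise empty space has infinite energy. On the other hand, the points of a pattern screen one another. How slowly may $f$ decay before the stationary process disappears, and in what manner does it disappear?

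Let $v(t)$ be the volume of a ball of radius $t$. The borderline family turns out to be
$$f_\theta(t)=\frac{\theta}{v(\max(t,1/2))},\qquad\theta>0.\tag{1.2}$$
Let $\rho(\beta)$ be the largest intensity of a stationary Gibbs process, and $\beta_c$ the activity at which it becomes positive. We prove the following in every dimension $d\ge1$.

1. We have $\beta_c>0$ exactly when $\theta>1$. This follows from an integral test valid for all continuous nonincreasing $f(t)=O(t^{-d})$.
2. If $\theta-1$ is positive and small, then $\rho(\beta)\asymp(\beta-\beta_c)^{a-1}$ as $\beta\downarrow\beta_c$, where $a=1/(\theta-1)+O(1)$.
3. For the same $\theta$ and $\beta=\beta_c$, the wired law in a dilated domain, divided by the probability of the empty pattern, converges vaguely after rescaling. The limit is a nonzero, Möbius invariant measure on Cantor sets.
4. If $\theta$ is large, then $\rho$ jumps at $\beta_c$.

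For $d=1$ the model is a renewal process of the kind solved by Fisher and Felderhof (1970), now called a pinning model (Giacomin (2007)). There 1, 2 and 4 are classical, with $a=1/(\theta-1)$ for $1<\theta<2$. For $d\ge2$ there is no renewal structure. The closest work we know is that of Dereudre and Houdebert (2019) on multitype Widom–Rowlinson models with non-integrable radii. They find an additional phase at small activity, but do not study critical behaviour.

Non-classical exponents have been obtained for long-range lattice spin systems by Slade (2018), and conformal invariance of such systems was argued by Paulos *et al.* (2016) using physical methods. Our proof of 2 borrows the architecture of rigorous renormalisation, in which one coupling is nearly marginal and a polymer remainder contracts (Brydges and Yau (1990), Brydges *et al.* (2003)). Here the renormalisation map is exact and preserves positivity.

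Section 2 sets up the process and its pressure. Sections 3 to 6 prove the four statements in turn, and Section 7 lists what remains open.

## 2. Definition of process

### 2.1 *Preliminaries*

Write $|\cdot|$ for volume, $d_H$ for Hausdorff distance, and $U_r(\mathbf x)$ for the union of the closed balls $B(y,r)$, $y\in\mathbf x$. A nonempty finite set is *$L$-connected* if joining its points at distance at most $L$ gives a connected graph. Terms $o(|A|)$ refer to growing cubes $A$.

Let $\Pi$ be the measure on finite sets with
$$\int F\,d\Pi=\sum_{n\ge0}\frac1{n!}\int F(\{x_1,\dots,x_n\})\,dx_1\cdots dx_n .$$
On nonempty sets it is the product of Lebesgue measure and a measure $\Pi_0$ on translation classes, obtained by fixing $x_1=0$.

We use three classical facts. First, $|U_{sr}(\mathbf x)|\le s^d|U_r(\mathbf x)|$ for $s\ge1$ and compact $\mathbf x$ (Kneser (1951)); for finite $\mathbf x$ this holds because Voronoi cells are star-shaped. Hence
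$$|U_r(\mathbf x)\,\triangle\,U_r(\mathbf x')|\le C\,\frac\delta r\,|U_r(\mathbf x)|\qquad\text{if } d_H(\mathbf x,\mathbf x')\le\delta\le r.\tag{2.1}$$

Second, Hilbert's curve is a measure-preserving map $h$ from $[0,|A|]$ onto a cube $A$. It traverses the dyadic subcubes of each size one after another, and $\|h(s)-h(t)\|\le C|s-t|^{1/d}$.

Third, let $\ell_e$ be the edge lengths of a minimal spanning tree of $\mathbf x$. This tree minimises the sum of any increasing function of the lengths, and $U_r(\mathbf x)$ has $1+\#\{e:\ell_e>2r\}$ components. Comparing it with the path that follows Hilbert's curve gives
$$\sum_e v(\ell_e)\le C|A|\qquad\text{for }\mathbf x\subset A.\tag{2.2}$$

### 2.2 *Pressure and stationary process*

DEFINITION 1. Let $f$ be continuous and nonincreasing on $[0,\infty)$, with $0\le f\le M/v$ for some $M$, and put $f(\infty)=0$. For a bounded Borel set $A$ let
$$Z_A=\int_{\mathbf x\subset A}\beta^{n(\mathbf x)}\exp\Big(-\int_Af(\operatorname{dist}(u,\mathbf x))\,du\Big)\Pi(d\mathbf x).$$
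Replacing $\operatorname{dist}(u,\mathbf x)$ by $\operatorname{dist}(u,\mathbf x\cup A^c)$ defines $Z^w_A$. The *wired process* $X_A$ has the corresponding normalised density. A *Gibbs process* on $\mathbb R^d$ is a point process with Papangelou conditional intensity
$$\lambda(y;\mathbf x)=\beta\exp\Big(-\int\big[f(\|u-y\|)-f(\operatorname{dist}(u,\mathbf x))\big]_+du\Big).$$

In Sections 2 and 3, positive constants $c,C$ may depend on $d$ and $M$. Afterwards they depend only on $d$, unless we say otherwise.

Write $f(t)=\mu([t,\infty))$ with $\mu$ a finite measure. If Poisson balls are dropped with intensity $du\,\mu(dr)$ and centres in $A$, then $Z_A$ is the moment generating function, at $\beta$, of the uncovered volume of $A$. Our results thus also concern the vacancy of a heavy-tailed Boolean model.

LEMMA 2.1. *The pressure $P(\beta)=\lim|A|^{-1}\log Z_A=\lim|A|^{-1}\log Z_A^w$ exists along cubes. It is nondecreasing and convex in $\log\beta$, and $0\le P\le\beta$.*

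PROOF. We have $1\le Z_A\le e^{\beta|A|}$, and $Z_{A\cup A'}\le Z_AZ_{A'}$ for disjoint sets because $f$ is nonincreasing. So the first limit exists, and it inherits monotonicity and convexity. Moreover
$$0\le\log Z_A-\log Z^w_A\le\int_Af(\operatorname{dist}(u,A^c))\,du=o(|A|).\qquad\square$$

Put $\rho(\beta)=\beta P'(\beta+)$ and $\beta_c=\sup\{\beta\ge0:P(\beta)=0\}$. Then $\rho$ vanishes below $\beta_c$ and is positive above it.

LEMMA 2.2. *There is a stationary Gibbs process of intensity $\rho(\beta)$ which stochastically dominates every Gibbs process.*

PROOF. We use the comparison theorem of Georgii and Küneth (1997): one finite Gibbs process is dominated by another if their conditional intensities satisfy $\lambda_1(y;\mathbf x)\le\lambda_2(y;\mathbf x')$ whenever $\mathbf x\subset\mathbf x'$. The conditional intensity of $X_A$ is $\lambda(y;\mathbf x\cup A^c)$, and $\lambda$ increases with its second argument. Conditioning on the points outside $A$ therefore shows that $X_A$ dominates the restriction to $A$ of any Gibbs process, and that
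$$X_A\cup A^c\ \text{ is stochastically decreasing in }A.\tag{2.3}$$

Couple these sets so that they decrease, along cubes exhausting $\mathbb R^d$, to a limit $X$. Its law does not depend on the cubes, so it is stationary. The sequence is eventually constant in each bounded set, and $\lambda(y;X_A\cup A^c)\downarrow\lambda(y;X)$. Hence the Nguyen–Zessin identity passes to the limit, and $X$ is Gibbs.

By (2.3), the intensity of $X$ is both the limit and the infimum of $\mathbb E\,n(X_A)/|A|=|A|^{-1}\beta\,\partial_\beta\log Z_A^w$. As the limit, it equals $\rho$ wherever $P$ is differentiable. As an infimum of continuous nondecreasing functions, it is right-continuous, like $\rho$. □

### 2.3 *Two bounds for the pressure*

The energy of a nonempty pattern relative to a single point is
$$H(\mathbf x)=\int\big(|U_r(\mathbf x)|-v(r)\big)\,\mu(dr).$$
Uniformly in nonempty $\mathbf x\subset A$ and $R\le\operatorname{diam}A$,
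$$\int_0^R|U_r(\mathbf x)|\,\mu(dr)-o(|A|)\le\int_Af(\operatorname{dist}(u,\mathbf x))\,du\le H(\mathbf x)+o(|A|).\tag{2.4}$$
Indeed the middle term is $\int|U_r(\mathbf x)\cap A|\,\mu(dr)$, and both errors are at most $C|A|\int\min(r/\operatorname{diam}A,1)\,\mu(dr)$.

Let $\Phi(s)$ be the integral of $f(\|u\|)$ over the centred ball of volume $s$. Then
$$\Phi(v(t))=\int_0^tv\,d\mu+v(t)f(t),\qquad0\le\Phi(ks)-\Phi(s)\le M\log k\quad(k\ge1).\tag{2.5}$$
If $\operatorname{dist}(\mathbf x,\mathbf y)\le t$, then $|U_r(\mathbf x)\cap U_r(\mathbf y)|\ge v(r)-\min(v(r),Ctr^{d-1})$. Since $t\int_t^\infty r^{d-1}\mu(dr)\le C$, it follows that
$$H(\mathbf x\cup\mathbf y)\le H(\mathbf x)+H(\mathbf y)+\Phi(v(t))+C.\tag{2.6}$$

LEMMA 2.3. *Let $L,q>0$.*

(a) *The pressure is at most the $\Pi_0$-integral of $\beta^{n(\mathbf x)}\exp\big(-\int_0^{L/2}|U_r(\mathbf x)|\,\mu(dr)\big)$ over $L$-connected sets.*

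(b) *Let $w_L$ be the $\Pi$-integral of $\beta^{n}e^{-H}$ over nonempty subsets of $[0,L]^d$. If $c\,w_L\sum_{j\ge1}e^{-\Phi(L^dj)-qj}\ge1$, then $P\ge qL^{-d}$.*

PROOF. For (a), use (2.4) with $R=L/2$. The integral on the left is additive over the $L$-connected components of $\mathbf x$. Dropping the requirement that they be separated gives $\log Z_A\le|A|I+o(|A|)$, where $I$ is the integral in the statement.

For (b), divide $A$ into $N=2^{md}$ cubes of side $L$, numbered along Hilbert's curve. Sort patterns by the set of cubes they occupy, and apply (2.5) and (2.6) to consecutive occupied cubes. By (2.4), $Z_A\ge e^{-o(|A|)}w_Lz_{N-1}$, where
$$z_N=\sum_{k\ge1}\ \sum_{j_1+\dots+j_k=N}\ \prod_{i=1}^k c\,w_Le^{-\Phi(L^dj_i)}$$
and the $j_i$ are positive integers. This sequence is supermultiplicative, and the hypothesis gives $\sum z_Ne^{-qN}=\infty$. Hence $\lim N^{-1}\log z_N\ge q$. □

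## 3. Existence of a nonempty process

Put $K(q)=\int_0^\infty e^{-\Phi(s)-qs}ds$ and $Q(\beta)=\inf\{q>0:\beta K(q)\le1\}$. This is the pressure of a pinning model in which a gap of length $s$ has energy $\Phi(s)$.

THEOREM 3.1. *For $f$ as in Definition 1, $Q(c\beta)\le P(\beta)\le Q(C\beta)$ for all $\beta$. Consequently*
$$\beta_c>0\iff\int_0^\infty e^{-\Phi(s)}\,ds<\infty.$$
*For $f=f_\theta$ this holds exactly when $\theta>1$. As $\beta\downarrow0$, we have $P\asymp\beta^{1/(1-\theta)}$ if $\theta<1$, and $\log(1/P)\asymp1/\beta$ if $\theta=1$.*

PROOF. For the lower bound, apply Lemma 2.3(b) with $qL^d$ in place of $q$, use $w_L\ge\beta L^d$, and let $L\to0$.

For the upper bound, each component of $U_r(\mathbf x)$ has volume at least $v(r)$. By (2.4) and (2.5) the energy of $\mathbf x\subset A$ is therefore at least $\sum_e(\Phi(v(\ell_e))-C)-o(|A|)$. Using (2.2) and summing over all labelled trees,
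$$Z_A\le1+e^{Cq|A|+o(|A|)}\,|A|\sum_{n\ge1}\frac{\beta^nn^{n-2}}{n!}\,(CK(q))^{n-1}.$$
The series converges when $\beta K(q)$ is below a constant, so $P\le CQ(C\beta)$. A change of variable in $K$ gives $kQ(\beta)\le Q(k\beta)$ for $k\ge1$, which absorbs the outer constant.

For $f_\theta$ we have $\Phi(s)=\theta\log^+s+O(1)$, and the remaining assertions follow. □

## 4. Continuous transition

In this section and the next, $f=f_\theta$ with $\theta=1+\epsilon\le2$.

THEOREM 4.1. *There is $\epsilon_0(d)>0$ such that, for $0<\epsilon<\epsilon_0$, there is an exponent $a=a(\theta,d)$ with $|a-1/\epsilon|\le C$ and*
$$P(\beta)\asymp(\beta-\beta_c)^a,\qquad\rho(\beta)\asymp(\beta-\beta_c)^{a-1}\qquad(\beta\downarrow\beta_c).$$
*The implied constants depend on $\theta$ and $d$. In particular, the only Gibbs process at $\beta_c$ is the empty one.*

### 4.1 *A recursion for clusters*

Here $\mu(dr)=\theta d\,dr/(r\,v(r))$ on $r>1/2$, so for $L\ge1$
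$$H(\mathbf x)=\int_0^{L/2}|U_r(\mathbf x)|\,\mu(dr)-\theta d\log L+H(\mathbf x/L).\tag{4.1}$$
Let $\mathcal C$ be the space of translation classes of 1-connected sets, and $o$ the class of a single point. Define a measure on $\mathcal C$ by
$$\nu_L(\varphi)=L^{-d\epsilon}\int_{\mathbf x/L\in\mathcal C}\varphi(\mathbf x/L)\,\beta^{n(\mathbf x)}e^{-H(\mathbf x)}\,\Pi_0(d\mathbf x).$$

Put $\sigma=2^{-d\epsilon}$ and $\eta=1-\sigma\asymp\epsilon$. For $\mathbf x_1,\dots,\mathbf x_j\in\mathcal C$ let
$$T_j\varphi(\mathbf x_1,\dots,\mathbf x_j)=\frac\sigma{j!}\int\chi\;e^{\sum_iH(\mathbf x_i)-H(\mathbf y)}\,\varphi(\mathbf y/2)\,dz_2\cdots dz_j.\tag{4.2}$$
Here $z_1=0$ and $\mathbf y=\bigcup_i(\mathbf x_i+z_i)$. The indicator $\chi$ requires that the sets $\mathbf x_i+z_i$ be more than 1 apart and that $\mathbf y$ be 2-connected. The kernel is symmetric, and $T_1\varphi(\mathbf x)=\sigma\varphi(\mathbf x/2)$. Set
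$$R_j(\xi_1,\dots,\xi_j)(\varphi)=\int T_j\varphi\,d\xi_1\cdots d\xi_j,\qquad R\nu=\sum_{j\ge1}R_j(\nu,\dots,\nu).$$

LEMMA 4.1. *For $L\ge1$ we have $\nu_{2L}=R\nu_L$ and $P\le L^{-d}\nu_L(e^H)$.*

PROOF. A $2L$-connected set $\mathbf y$ splits into $L$-connected components $\mathbf x_1,\dots,\mathbf x_j$, which can be ordered in $j!$ ways. By (4.1),
$$H(\mathbf y)-\sum H(\mathbf x_i)=(j-1)\theta d\log L+H(\mathbf y/L)-\sum H(\mathbf x_i/L).$$
Rescaling the $j-1$ relative positions contributes $L^{d(j-1)}$. The total factor is $(2L)^{-d\epsilon}L^{-d\epsilon(j-1)}=\sigma L^{-d\epsilon j}$, as required. The bound on $P$ is Lemma 2.3(a) combined with (4.1). □

### 4.2 *Estimates for one step*

For $\mathbf x\in\mathcal C$ let $S(\mathbf x)=\sum_e\ell_e^{1/4}$, summed over a minimal spanning tree. As $\ell_e\le1$, this bounds the length of the tree and the diameter of $\mathbf x$. Adding balls along the tree gives $|U_r(\mathbf x)|\le v(r)+Cr^{d-1}S(\mathbf x)$, whence $0\le H\le C_0S$.

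The number of closed balls of radius $t$ needed to cover $\mathbf x$ satisfies
$$N_t(\mathbf x)\le1+2\sum_e\min(1,\ell_e/t)\le1+2t^{-1/4}S(\mathbf x).\tag{4.3}$$
To see this, delete the edges longer than $t$ and walk round each remaining tree, placing a centre at the start and after every length $t$.

Note that $2^{-1/4}<0.85$. Fix $\kappa$ with $0.85\kappa+C_0+2\le\kappa$, and put $W=e^{\kappa S}$. Let $\mathcal F$ consist of the measurable functions on $\mathcal C$ such that, for all representatives,
$$|\varphi|\le W,\qquad|\varphi(\mathbf x)-\varphi(\mathbf x')|\le d_H(\mathbf x,\mathbf x')\max(W(\mathbf x),W(\mathbf x')).$$
Let $\mathcal F_0=\{\varphi\in\mathcal F:|\varphi|\le W-1\}$. For a signed measure $\xi$ integrating $W$, put
$$[\xi]=\sup_{\varphi\in\mathcal F_0}|\xi(\varphi)|,\qquad\|\xi\|=|\xi(1)|+[\xi].$$
For positive $\xi$ we have $[\xi]\le\xi(W-1)$. If $\varphi\in\mathcal F$, then $|\varphi-\varphi(o)|\le\min(S,2)W\le C(W-1)$, so
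$$|\xi(\varphi)-\varphi(o)\xi(1)|\le C[\xi].\tag{4.4}$$
Finally put $b=T_21(o,o)$, which lies between two positive constants.

LEMMA 4.2. *Let $j\ge2$, let $\zeta,\zeta_1,\dots,\zeta_j$ be positive measures and $\xi$ a signed measure, all integrating $W$. Then*

(a) $R_1\xi(1)=\sigma\xi(1)$, $\ [R_1\xi]\le0.85[\xi]$, $\ R_1\zeta(W-1)\le0.85\,\zeta(W-1)$;

(b) $R_j(\zeta_1,\dots,\zeta_j)(W)\le C^j\prod_i\zeta_i(W)$;

(c) $\|R_j(\xi,\zeta_2,\dots,\zeta_j)\|\le C^j\|\xi\|\prod_{i\ge2}\zeta_i(W)$;

(d) $|R_2(\xi,\zeta)(1)-b\,\xi(1)\zeta(1)|\le C\big([\xi]\,\zeta(W)+|\xi(1)|\,[\zeta]\big)$.

PROOF. Halving a set halves Hausdorff distances and multiplies $S$ by $2^{-1/4}$. Convexity of the exponential gives (a).

For (b), put $s_i=1+S(\mathbf x_i)$ and $\Sigma=\sum s_i$. When $\chi=1$ we have $S(\mathbf y/2)\le0.85\sum S(\mathbf x_i)+j-1$. So for $|\varphi|\le W$ the integrand in (4.2) is bounded by $C^je^{(\kappa-2)\Sigma}$.

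The set of $z$ with $\operatorname{dist}(\mathbf x_i,\mathbf x_k+z)\le r$ is $U_r(\mathbf x_i-\mathbf x_k)$. By (4.3) its volume is at most $Cs_is_k$ for $r\le3$. Summing over trees on $\{1,\dots,j\}$ with the weighted Cayley formula, the volume of $\{\chi=1\}$ is at most
$$C^j\sum_{\text{trees}}\prod_is_i^{\deg i}=C^j\,\Sigma^{j-2}\prod_is_i\le C^j\,j!\,\Sigma^{-2}e^{2\Sigma}.\tag{4.5}$$
Thus $T_jW\le C^j\prod W(\mathbf x_i)$, which is (b).

By (4.4), parts (c) and (d) follow once we show that, for $\varphi\in\mathcal F$, the function $\mathbf x_1\mapsto T_j\varphi$ lies in $C^j\prod_{i\ge2}W(\mathbf x_i)\,\mathcal F$. Let $\delta=d_H(\mathbf x_1,\mathbf x_1')$. By the bound just proved we may assume $\delta<1/2$. Now take $s_1=1+\max(S(\mathbf x_1),S(\mathbf x_1'))$.

Where both indicators equal 1, (2.1) shows that $H(\mathbf x_1)$ and $H(\mathbf y)$ change by at most $C\delta\Sigma$, since $|U_r(\mathbf y)|\le C\Sigma\,v(r)$ for $r\ge1/2$. The integrands then differ by at most $C^j\delta\Sigma e^{(\kappa-2)\Sigma}$, and (4.5) applies.

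Where only one indicator equals 1, say that for $\mathbf x_1$, some $\operatorname{dist}(\mathbf x_1,\mathbf x_k+z_k)$ is within $\delta$ of 1 or 2. By Kneser's inequality this confines $z_k$ to a set of volume at most $C\delta s_1s_k$. Extend $\{1,k\}$ to a spanning tree whose other edges join sets at distance at most 2. The volume of this region is then at most $Cj\delta$ times (4.5).

Both contributions are at most $C^j\delta e^{\kappa\Sigma}$, as required. □

### 4.3 *The critical trajectory*

Choose a large constant $C_1$, then a large constant $C_2\ge3/b$, and put $\bar g=C_2\eta$. From now on $\epsilon$ is sufficiently small. Call a positive measure $\nu$ of mass $g$ *admissible* if
$$g\le2\bar g,\qquad\nu(W-1)\le C_1g^2 .$$
Then $\nu(W)\le2g$, and Lemma 4.2 gives
$$R\nu(1)=g\,\big(1-\eta+bg+O(\eta^2)\big).\tag{4.6}$$
It also gives $R\nu(W-1)\le(0.85C_1+C)g^2\le C_1(\sigma g)^2$, with $C$ independent of $C_1$. As $R\nu(1)\ge\sigma g$, the measure $R\nu$ is again admissible if $g\le\bar g$.

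For $1\le L\le2$, counting trees shows that
$$\nu_L=L^{-d\epsilon}\Big(\beta\delta_o+\sum_{n\ge2}\beta^n\zeta_n\Big),\qquad\zeta_n\ge0,\quad\zeta_n(W)\le C^n.\tag{4.7}$$
So for $\beta\le3\bar g/2$ this measure is admissible, with mass $\beta(1+O(\eta))$. Fix such $L$ and $\beta$, let $g_k$ be the mass of $\nu_{2^kL}$, and put $k_*=\inf\{k:g_k>\bar g\}$. The measures are admissible for all $k\le k_*$.

LEMMA 4.3. *If $k_*=\infty$ then $P=0$. Otherwise $P\asymp2^{-dk_*}$, with constants depending on $\theta$ and $d$.*

PROOF. The upper bounds follow from Lemma 4.1, as $e^H\le W$.

For the lower bound let $L'=2^{k_*}L$. By admissibility, $\nu_{L'}$ gives mass at least $\bar g/2$ to $\{S\le1\}$, where diameters are at most 1. Hence $w_{3L'}\ge L'^{\,d\theta}\bar g/2$. The hypothesis of Lemma 2.3(b) at scale $3L'$ therefore holds if $c\bar g\sum_jj^{-\theta}e^{-qj}\ge1$. Since $\sum j^{-\theta}\ge1/\epsilon$ and $C_2$ is large, this is true for some $q=q(\epsilon)>0$. □

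Together with Theorem 3.1, this shows that $0<\beta_c<3\bar g/2$, and that $k_*=\infty$ exactly when $\beta\le\beta_c$.

For admissible $\nu,\tilde\nu$ of masses $g,\tilde g$, define the positive linear operator
$$\mathcal L_{\nu,\tilde\nu}\,\xi=\sum_{j\ge1}\sum_{i=0}^{j-1}R_j(\xi,\underbrace{\nu,\dots,\nu}_{i},\tilde\nu,\dots,\tilde\nu).$$
Then $R\tilde\nu-R\nu=\mathcal L_{\nu,\tilde\nu}(\tilde\nu-\nu)$, and by Lemma 4.2
$$\begin{aligned}\mathcal L\xi(1)&=\big(1-\eta+b(g+\tilde g)+O(\eta^2)\big)\,\xi(1)+O(\eta)[\xi],\\ [\mathcal L\xi]&\le0.9\,[\xi]+C\eta\,|\xi(1)|.\end{aligned}\tag{4.8}$$
For positive $\xi$ the same lemma gives
$$\begin{aligned}\mathcal L\xi(W-1)&\le0.9\,\xi(W-1)+C\eta\,\xi(1),\\ \|(\mathcal L_{\nu,\tilde\nu}-\mathcal L_{\nu',\tilde\nu'})\xi\|&\le C\,\xi(W)\big(\|\nu-\nu'\|+\|\tilde\nu-\tilde\nu'\|\big).\end{aligned}\tag{4.9}$$

LEMMA 4.4. *At $\beta=\beta_c$, every $\nu_L$ with $L\ge1$ is admissible and has mass $\eta/b+O(\eta^2)$. Moreover $\|\nu_L-\nu_{L'}\|\le C(0.95)^k$ whenever $L,L'\ge2^k$.*

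PROOF. Start from any $L\in[1,2]$, and let $C_3$ exceed the constant in (4.6) by 1. If $bg_k>\eta+C_3\eta^2$ for some $k$, the masses grow geometrically from then on until they pass $\bar g$. This contradicts $k_*=\infty$. In particular $g_k\le\bar g/2$ for all $k$.

By induction on $k$, each $g_k$ is then a power series in $\beta$ that converges, and stays below $\bar g$, in a neighbourhood of $\beta_c$. Suppose $bg_k<\eta-C_3\eta^2$. By continuity the same holds at some $\beta>\beta_c$ with $k_*>k$. By (4.6) the masses then decrease for ever, so $P(\beta)=0$, a contradiction. This proves the first assertion.

For arbitrary $L,L'\ge1$ put $\xi_k=\nu_{2^kL}-\nu_{2^kL'}$, $u_k=|\xi_k(1)|$ and $y_k=[\xi_k]$. By (4.8), for some constant $C_4$,
$$u_{k+1}\ge(1+\tfrac34\eta)u_k-C_4\eta y_k,\qquad y_{k+1}\le0.9y_k+C_4\eta u_k.$$
If $u_k>4C_4y_k$, then $u_{k+1}\ge(1+\eta/2)u_k$ and again $u_{k+1}>4C_4y_{k+1}$. The sequence $u_k$ would then be unbounded, which is impossible. So $u_k\le4C_4y_k$ for all $k$, and hence $y_{k+1}\le0.95y_k$. □

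### 4.4 *The exponent*

PROOF OF THEOREM 4.1. Let $\nu^k$ and $\tilde\nu^k$ denote $\nu_{2^k}$ at activities $\beta_c$ and $\beta_c+t$, with $t>0$ small. Let $k_*$ refer to the second sequence.

Consider probability measures evolving by $\pi_{k+1}=\mathcal L_k\pi_k/r_k$, where $r_k=\mathcal L_k\pi_k(1)\ge\sigma$ and each $\mathcal L_k$ is an operator of the above type. Assume $\pi_0(W-1)\le C\eta$. By (4.9), $\pi_k(W-1)=O(\eta)$ uniformly in $k$. Take a second such sequence, marked by primes, whose operators have subscripts within $e_k$ in norm of those of the first. Since $\pi_k-\pi'_k$ has mass zero, (4.8) and (4.9) give
$$\begin{aligned}|r_k-r_k'|&\le C\eta\,[\pi_k-\pi_k']+Ce_k,\\ [\pi_{k+1}-\pi'_{k+1}]&\le0.92\,[\pi_k-\pi_k']+Ce_k.\end{aligned}\tag{4.10}$$

First take $\pi_0^\circ=\delta_o$ and the operators $\mathcal L_{\nu^k,\nu^k}$. Compare this sequence with its own shift, for which $e_k\le C(0.95)^k$ by Lemma 4.4. By (4.10) its factors $r^\circ_k$ converge geometrically to a limit $\Lambda$. By (4.8), $\Lambda=1+\eta+O(\eta^2)$.

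Next let $u_k$ be the mass of the positive measure $\tilde\nu^k-\nu^k$, and let $\pi_k$ be that measure normalised, for $k\le k_*$. By (4.7), $u_0\asymp t$ and $\pi_0(W-1)\le C\eta$. The operators are $\mathcal L_{\nu^k,\tilde\nu^k}$, and (4.8) gives $r_k=u_{k+1}/u_k\ge1+\eta/2$. Consequently
$$\sum_{k<k_*}u_k\le C\bar g/\eta\le C.$$
Compare $\pi_k$ with $\pi_k^\circ$, taking $e_k=2u_k$. Summing (4.10) yields $\sum_{k<k_*}|r_k-\Lambda|\le C$, so $u_{k_*}\asymp t\Lambda^{k_*}$.

On the other hand $\bar g/2\le u_{k_*}\le2\bar g$. Lemma 4.3 now gives $P\asymp t^a$ with
$$a=\frac{d\log2}{\log\Lambda}=\frac1\epsilon+O(1).$$
Convexity in $\log\beta$ gives the estimate for $\rho$, and $\rho(\beta_c)=0$ because $a>1$. The last assertion follows from Lemma 2.2. □

## 5. Scaling limit

Fix $0<\epsilon<\epsilon_0$ and $\beta=\beta_c$. For open $D\subset\mathbb R^d$ let $\mathcal K(D)$ be the locally compact space of nonempty compact subsets of $D$, with the Hausdorff metric.

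THEOREM 5.1. *For every nonempty bounded open $D$, as $L\to\infty$,*
$$\frac{\mathbb P\{L^{-1}X_{LD}\in\cdot\,\}}{\mathbb P\{X_{LD}=\emptyset\}}\longrightarrow G_D\qquad\text{vaguely on }\mathcal K(D).$$
*The Radon measure $G_D$ is nonzero and is carried by Cantor sets.*

PROOF. Define measures on $\mathcal K(\mathbb R^d)$ by
$$G^L(F)=L^{-d\theta}\int_{\mathbf x\ne\emptyset}F(\mathbf x/L)\,\beta_c^{n(\mathbf x)}e^{-H(\mathbf x)}\,\Pi(d\mathbf x).$$
On 1-connected sets, $G^L$ is the product of $\nu_L$ and Lebesgue measure. Let $F$ be Lipschitz and vanish unless $\mathbf x\subset B(0,1/2)$. Then $\int F(\mathbf x+z)\,dz$ is a multiple of a function in $\mathcal F$, so $G^L(F)$ converges by Lemma 4.4 and (4.4).

The identity $G^{sL}(F)=s^{-d\theta}G^L(F(\cdot/s))$ extends this to all compactly supported Lipschitz $F$. Thus $G^L$ converges vaguely to a measure $G$, and
$$G(\tau\mathcal E)=s^{d\theta}G(\mathcal E)\quad\text{for every similarity }\tau\text{ of ratio }s.\tag{5.1}$$
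Since $\nu_L\{S\le1\}\ge c\eta$, we have $G\ne0$. By (5.1), $G$ charges every $\mathcal K(D)$.

Let $\mathcal K_m$ be the closed class of sets with $N_t\le mt^{-1/4}$ for all $t\le1$. By (4.3), the subsets of the open ball of radius $1/2$ that lie outside $\mathcal K_m$ have $G^L$-measure at most $C/m$. They form an open class, so the same bound holds for $G$. By (5.1), $G$ is carried by $\bigcup_m\mathcal K_m$, and hence by totally disconnected sets.

Now give the balls $B=B(u,r)$ the measure $\mathsf m(dB)=d\,(r\,v(r))^{-1}du\,dr$. The wired energy of $L\mathbf x$ in $LD$, less that of the empty pattern, is
$$\theta\,\mathsf m\{B\subset D:\ B\cap\mathbf x\ne\emptyset,\ r>1/(2L)\}=H(L\mathbf x)+\theta d\log L+\theta E_D(\mathbf x).\tag{5.2}$$
The equality holds once $\operatorname{dist}(\mathbf x,D^c)>1/L$, with
$$E_D(\mathbf x)=d\int_0^\infty\Big(1\{r>\tfrac12\}-\frac{|\{u\in U_r(\mathbf x):B(u,r)\not\subset D\}|}{v(r)}\Big)\frac{dr}r .$$
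By (2.1), $E_D$ is Lipschitz on the compact subsets of any compact $D_0\subset D$. The convergence follows, with $G_D=e^{-\theta E_D}G$.

Let $O_1,\dots,O_j$ be open sets with disjoint closures in $D$. Consider the sets $\mathbf x=\bigcup\mathbf x_i$ with $\mathbf x_i\in\mathcal K(O_i)$. On this open class,
$$G_D(d\mathbf x)=e^{\theta I_D((\mathbf x_i))}\prod_iG_D(d\mathbf x_i),\tag{5.3}$$
where
$$I_D((\mathbf x_i))=\int_{B\subset D}\big(\#\{i:B\cap\mathbf x_i\ne\emptyset\}-1\big)_+\,\mathsf m(dB).$$
Indeed, by the left side of (5.2) the identity holds before the limit for all large $L$, and $I_D$ is continuous.

The restriction of $G$ to singletons is a multiple of Lebesgue measure, so it vanishes by (5.1), as $\theta\ne1$. By (5.3), applied to a countable family of pairs $O_1,O_2$, almost no set has an isolated point. □

THEOREM 5.2. *Let $\phi$ be a Möbius transformation that is finite on $\overline D$. Then $G_{\phi(D)}$ is the image of $G_D$ under $\phi$.*

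The idea is that the limit sets are thin enough to miss the walls of a fine grid. Each piece can then be moved by its own similarity.

PROOF. Put $D'=\phi(D)$. We use the well-known fact that $\phi$ preserves $\mathsf m$ on balls contained in $D$ (cf. Freivogel and Kleban (2009)). This is clear for similarities. Inversion maps $(u,r)$ to $(u,r)/(\|u\|^2-r^2)$, with absolute Jacobian $(\|u\|^2-r^2)^{-d-1}$, and so preserves $r^{-d-1}du\,dr$.

Therefore $I_{D'}((\phi\mathbf x_i))=I_D((\mathbf x_i))$. Let $s(y)$ be the dilation factor of $\phi$ at $y$. A small ball of radius $r$ containing $y$ goes to one of radius $s(y)r(1+O(r))$. Applying (5.2) to singletons and letting $L\to\infty$ gives
$$E_{D'}(\{\phi y\})=E_D(\{y\})+d\log s(y).\tag{5.4}$$

Let $F\ge0$ be continuous with compact support in $\mathcal K(D')$. Choose a compact $D_0\subset D$ containing every set in the support of $F\circ\phi$, and fix $m$. Constants may now depend on all these data.

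Take a cubic grid of small mesh $\delta$ and put $t=\delta^{3/2}$. Shrink each cube by $2t$ on every side, and let $O_i$ be the resulting open cubes that meet $D_0$. Call $\mathbf x\in\mathcal K_m$ with $\mathbf x\subset D_0$ *good* if $\mathbf x\subset\bigcup O_i$. Under a uniform shift of the grid, a given such $\mathbf x$ fails to be good with probability at most $CN_t(\mathbf x)\,t/\delta\le C\delta^{1/8}$. Fix a shift for which the failures have $G_D$-measure $O(\delta^{1/8})$.

Let $\tau_i$ be the similarity tangent to $\phi$ at the centre of $O_i$, and $s_i$ its ratio. On $O_i$ it differs from $\phi$ by $O(\delta^2)$, so the sets $\tau_iO_i$ are at least $ct$ apart. The map $\tilde\phi$ equal to $\tau_i$ on each $O_i$ is thus injective. Let $\mathbf x_i$ range over the nonempty pieces $\mathbf x\cap O_i$. By (5.1) and (5.3), the pullback of $G_{D'}$ under $\tilde\phi$ has density $e^{\theta\Xi}$ with respect to $G_D$, where
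$$\Xi=I_{D'}((\tau_i\mathbf x_i))-I_{D'}((\phi\mathbf x_i))+\sum_i\big[E_D(\mathbf x_i)+d\log s_i-E_{D'}(\tau_i\mathbf x_i)\big].$$

For good $\mathbf x$ the pieces are at least $4t$ apart, so $\sum_iN_t(\mathbf x_i)\le N_t(\mathbf x)\le m\delta^{-3/8}$. Each bracket is $O(\delta)$ by (5.4) and the Lipschitz bound, so their sum is $O(\delta^{5/8})$. Only balls of radius at least $ct$ contribute to the two terms $I_{D'}$. By (2.1) these terms differ by at most
$$\sum_id\int_{ct}^\infty\frac{|U_r(\tau_i\mathbf x_i)\,\triangle\,U_r(\phi\mathbf x_i)|}{v(r)}\,\frac{dr}r\le C\,\frac{\delta^2}t\sum_iN_t(\mathbf x_i)\le C\delta^{1/8}.$$
Hence
$$G_{D'}(F)\ge e^{-C\delta^{1/8}}\int_{\text{good}}F(\tilde\phi\mathbf x)\,G_D(d\mathbf x).$$
Letting $\delta\to0$ and then $m\to\infty$ gives $G_{D'}(F)\ge G_D(F\circ\phi)$. The same argument for $\phi^{-1}$ gives equality. □

## 6. Discontinuous transition

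Tile space by cubic *cells* of diameter $1/2$. We first adapt an argument for strongly subadditive set functions, familiar from the theory of mean entropy (Robinson and Ruelle (1967)).

LEMMA 6.1. *For every finite union of cells $\Delta$, $\ Z^w_\Delta\le e^{P|\Delta|}$.*

PROOF. Let $O$ be a cell outside $\Delta$, and $Y$ a Poisson process of rate $\beta$ in $O$, independent of $X_\Delta$. From the definitions,
$$\frac{Z^w_{\Delta\cup O}}{Z^w_\Delta}=e^{(\beta-f(0))|O|}\;\mathbb E\exp\int\big[f(\operatorname{dist}(u,O))-f(\operatorname{dist}(u,T))\big]_+du,$$
where $T=((X_\Delta\cup\Delta^c)\setminus O)\cup Y$. By (2.3) this ratio increases with $\Delta$.

Let $e^{\gamma|O|}$ be its supremum over those $\Delta$ whose cells precede $O$ lexicographically. Adding cells in that order gives $Z^w_\Delta\le e^{\gamma|\Delta|}$ for every $\Delta$. In a large cube all the ratios are at least $e^{(\beta-f(0))|O|}$, and those far from the boundary approach the supremum. Hence $\gamma\le P$. □

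THEOREM 6.1. *If $f=f_\theta$ and $\theta$ exceeds a constant depending on $d$, then $\rho(\beta_c)\ge1$, whereas $\rho=0$ on the nonempty interval $(0,\beta_c)$.*

PROOF. We use a Peierls argument with Whitney cubes. Let $A$ be a large cube made of cells. Call two cells neighbours if their distance is at most $1/2$. A *hole* is a connected component of the cells of $A$ that contain no point of $X_A$.

For a connected union of cells $\Gamma$, consider its cells together with the dyadic cubes of cells whose concentric triple lies in $\Gamma$. The maximal ones partition $\Gamma$; let $k(\Gamma)$ be their number. Each has side comparable to $1+\operatorname{dist}(u,\Gamma^c)$ at all its points $u$. So these cubes form a connected set in a fixed graph of bounded degree on the dyadic cubes, in which adjacent cubes have comparable sides. At least one of them is a cell. Hence at most $C^k|A|$ sets $\Gamma\subset A$ have $k(\Gamma)=k$, and each has volume at most $C^k$.

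Suppose $\Gamma_1,\dots,\Gamma_j$ are distinct holes of $\mathbf x$, and put $\Delta=A\setminus\bigcup\Gamma_i$. On $\Gamma_i$ we have $\operatorname{dist}(u,\mathbf x\cup A^c)\le\operatorname{dist}(u,\Gamma_i^c)+1/2$. By (1.2), each of its $k(\Gamma_i)$ cubes therefore carries energy at least $c\theta$.

Every point of $\Delta$ within $1/2$ of $\bigcup\Gamma_i$ lies in an occupied cell. At such points the energy density is $f(0)$. For other $u\in\Delta$, following a shortest segment to $\bigcup\Gamma_i$ shows that $\operatorname{dist}(u,\mathbf x)\le\operatorname{dist}(u,\bigcup\Gamma_i)$. So the energy carried by $\Delta$ is exactly the wired energy of $\mathbf x$ in $\Delta$. Lemmas 2.1 and 6.1 give, uniformly in the family,
$$\mathbb P\{\Gamma_1,\dots,\Gamma_j\text{ are holes}\}\le e^{o(|A|)}\prod_ie^{-P|\Gamma_i|-c\theta k(\Gamma_i)}.$$

Let $V$ be the total volume of the holes. Expanding $e^{PV}=\prod_{\text{holes}}\big(1+(e^{P|\Gamma|}-1)\big)$ gives
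$$\log\mathbb E\,e^{PV}\le o(|A|)+\sum_\Gamma\big(1-e^{-P|\Gamma|}\big)e^{-c\theta k(\Gamma)}\le o(|A|)+P|A|\sum_{k\ge1}(Ce^{-c\theta})^k.$$
For large $\theta$ the last sum is below $1/4$. If $\beta>\beta_c$ then $P>0$, and Jensen's inequality gives $\mathbb EV\le|A|/2$ for large $A$. Cells have volume at most $1/2$, so $\mathbb E\,n(X_A)\ge|A|$ and $\rho(\beta)\ge1$. Right-continuity extends this to $\beta_c$, which is positive by Theorem 3.1. □

## 7. Final remarks

On the line, the transition is continuous for $1<\theta\le2$ and discontinuous for $\theta>2$. For $d\ge2$ we have shown that both types occur, but not that a single value of $\theta$ separates them. We do not know whether $a$ equals $1/(\theta-1)$ exactly when $d\ge2$.

Theorem 5.1 concerns patterns that stay away from the boundary of the window. The unconditioned wired process also has small clusters all along the boundary. We expect it to have a Möbius invariant limit in distribution, but have not proved this.
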